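# The network cost of distributed Tikhonov regularization in stochastic generalized Nash games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabiani and Franci proposed a distributed, single-sample Tikhonov algorithm for monotone stochastic generalized Nash equilibrium problems (SGNEPs) and established its asymptotic convergence. We determine its worst-case iteration complexity, up to absolute constants, on every connected weighted graph. We consider normalized games with affine coupling constraints, zero initialization and equal gains. The common step size and regularization sequences are arbitrary, subject to a stability bound on the step. Let $\sigma$ and $\Lambda$ be the smallest positive and the largest Laplacian eigenvalues, and let $B=1+\sigma^{-2}$. With the best sequences, the last iterate reaches a sufficiently small error $\delta$ in $\Theta(B^2\delta^{-4}+\Lambda B\delta^{-1})$ iterations. On a ring of $N$ agents with unit weights, this is $\Theta(N^8\delta^{-4})$. Rescaling the weights gives at best $\Theta(\delta^{-4}+N^2\delta^{-1})$, while changing two terms of the algorithm gives $O(\delta^{-4}+N\delta^{-1})$.

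## I. Introduction

Agents who share a constraint, such as ride-hailing platforms under a price cap, must agree on its multiplier to reach a variational equilibrium. In the scheme of Yi and Pavel [2], they do so through local copies of the multiplier and an auxiliary consensus variable. Building on [3], Fabiani and Franci [1] regularize the whole extended operator, including the auxiliary variable. Their algorithm needs only monotonicity and one sample per iteration, but no rate is given.

We show that this construction makes the network and the noise interact. The auxiliary variable accumulates small disagreements between multipliers, so it needs a long memory. The primal variable has to forget past noise, so it needs a short one. The same regularization sets both memories, and the two costs multiply.

Later distributed methods for merely monotone games are studied in [4]–[6], a randomized Tikhonov method for shared constraints in [7], and the complexity of SGNEPs in [8]. Last-iterate rates for centralized stochastic methods appear in [9]–[12], and we claim no novelty for the exponent of $\delta$ alone. In decentralized optimization, the optimal dependence on the graph is through $\sqrt{\Lambda/\sigma}$ [13], [14]. To our knowledge, no sharp graph-dependent bound was available for the algorithm of [1].

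The contributions, illustrated in Table I, are as follows:

- For equal gains and steps in the stability range, we prove a lower bound that holds for all parameter sequences, even those tuned to the graph and the horizon. We match it without logarithmic factors (§III-A, §III-B).
- For the power-law sequences of [1], we show that no choice of individual gains removes the factor $\sigma^{-2}$ from the asymptotic error (§III-C).
- We modify the algorithm so that the network and sampling costs add. On a ring, its dependence on $N$ is optimal (§IV).

| Method | Edge weights | Iterations |
|---|---|---|
| Algorithm 1 [1], best admissible sequences | $1$ | $\Theta(N^8\delta^{-4})$ |
| Algorithm 1 [1], best admissible sequences | best common value | $\Theta(\delta^{-4}+N^2\delta^{-1})$ |
| Algorithm 2 | any common value | $O(\delta^{-4}+N\delta^{-1})$ |
| Any distributed algorithm | any | $\Omega(N)$ |

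*Table I. Worst-case iterations to reach an error $\delta$, below an absolute constant, on a ring of $N$ agents.*

### A. Notation and preliminaries

*Notation.* The letters $c,C$ denote positive absolute constants that may change from line to line. We write $[\cdot]_+$ for the positive part, $\mathrm N_{\mathcal U}$ for the normal cone of $\mathcal U$, $K^\dagger$ for the pseudoinverse, and $\|u\|_P^2=\langle Pu,u\rangle$.

*Graph theory.* The $N\ge2$ agents communicate over a connected undirected graph with weighted Laplacian $L$. Its smallest positive eigenvalue is $\sigma$ and its largest is $\Lambda$. We set
$$B=1+\sigma^{-2},\qquad \chi=\Lambda/\sigma .$$
We fix $v$ with $Lv=\sigma v$ and $\|v\|^2=N$, so that $v\perp\mathbf 1$ and $1\le\|v\|_\infty\le\sqrt N$. An $N\times N$ matrix acts on stacked vectors through its Kronecker product with the identity.

## II. Stochastic generalized Nash equilibrium problem

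Agent $i$ chooses $x_i\in\Omega_i$ to minimize $\mathbb E[J_i(x,\xi)]$, which is convex and differentiable in $x_i$. The agents share the constraint $g(x)=\sum_i g_i(x_i)\le0$, where $g_i(x_i)=A_ix_i-b_i\in\mathbb R^m$. Let
$$\Omega=\textstyle\prod_i\Omega_i,\quad \mathcal X=\{x\in\Omega:g(x)\le0\},\quad A=\operatorname{diag}(A_i),\quad G(x)=\operatorname{col}(g_i(x_i)).$$
The expected pseudogradient is $F$, and its one-sample estimate is $\hat F$. We normalize the data to be of order one per agent.

**Assumption 1 (Normalized monotone game).** Each $\Omega_i$ is compact, convex and contains $0$, and $\|A_i\|\le1$. On $\Omega$, the map $F$ is monotone and $1$-Lipschitz, and $\|x\|,\|F(x)\|,\|G(x)\|\le\sqrt N$. There is a Karush–Kuhn–Tucker (KKT) pair $(x^*,\lambda^*)$ with a common multiplier satisfying $\|\lambda^*\|\le1$. □

**Assumption 2 (Sampling).** Conditionally on the past, $\hat F-F$ has zero mean and second moment at most $N$. □

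We measure the gap and the constraint violation per agent:
$$\operatorname{err}(x)=\frac1N\Big(\big[\max_{x'\in\mathcal X}\langle F(x),x-x'\rangle\big]_++\|[g(x)]_+\|\Big),\qquad x\in\Omega .$$
This vanishes exactly at the variational equilibria. Assumption 1 gives
$$\operatorname{err}(x)\le3,\qquad |\operatorname{err}(x)-\operatorname{err}(y)|\le4\|x-y\|/\sqrt N. \tag{1}$$

Two observations will be used for the examples. First, suppose that $m=1$, that $x^*$ is interior to $\Omega$, and that $x'\in\mathcal X$ has $g(x')=0$. Then $\langle F(x^*),x-x'\rangle=-\lambda^*g(x)$, and hence
$$N\operatorname{err}(x)\ge\langle F(x)-F(x^*),x-x'\rangle. \tag{2}$$

Second, to *shrink* a game by $r\in(0,1]$ means to replace $\Omega,F,G$ with $r\Omega$, $rF(\cdot/r)$, $rG(\cdot/r)$. This preserves the Lipschitz constants. It multiplies the KKT pairs, and the noise-free trajectories of the algorithms below, by $r$.

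## III. Complexity of the distributed Tikhonov algorithm

With equal gains, which can be absorbed into the step size, the method of [1] reads as follows.

> **Algorithm 1** [1]. Start from $x^0=0$, $z^0=0$, $\lambda^0=0$. At iteration $j$, agent $i$ updates
> $$\begin{aligned}x_i^{j+1}&=\operatorname{proj}_{\Omega_i}\{x_i^j-\alpha_j(\hat F_i(x^j,\xi_i^j)+A_i^\top\lambda_i^j+\epsilon_jx_i^j)\},\\ z_i^{j+1}&=z_i^j-\alpha_j((L\lambda^j)_i+\epsilon_jz_i^j),\\ \lambda_i^{j+1}&=[\lambda_i^j+\alpha_j(g_i(x_i^j)+(Lz^j)_i-(L\lambda^j)_i-\epsilon_j\lambda_i^j)]_+.\end{aligned}$$

Let $u=\operatorname{col}(x,z,\lambda)$ and $\mathcal U=\Omega\times\mathbb R^{Nm}\times\mathbb R^{Nm}_{\ge0}$. For symmetric $K,R\succeq0$ with $\ker K=\operatorname{span}\mathbf 1\subseteq\ker R$, define
$$\mathcal A_{K,R}(u)=\operatorname{col}\big(F(x)+A^\top\lambda,\ K\lambda,\ R\lambda-G(x)-Kz\big).$$
A hat indicates that $\hat F$ replaces $F$. With $\beta_j=1-\alpha_j\epsilon_j$ and $s_j=\alpha_j/\beta_j$, Algorithm 1 is the case $K=R=L$ of
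$$u^{j+1}=\operatorname{proj}_{\mathcal U}\big\{\beta_j\big(u^j-s_j\hat{\mathcal A}_{K,R}(u^j)\big)\big\},\qquad u^0=0. \tag{3}$$

**Assumption 3 (Admissible sequences).** The sequences are deterministic, with $0<\beta_j\le1$ and $0<s_j\le c_0/(1+\Lambda)$. Here $c_0\le1/2$ is the absolute constant of Lemma 1. □

*Remark 1.* The sequences need not decrease or vanish. The power laws of [1], with a common regularization offset, are admissible when the step size offset is large enough. The order $1/\Lambda$ is the stability limit of the consensus step: for $A=0$, the map $\mathrm{Id}-s\mathcal A_{L,L}$ has the eigenvalues $1-s\Lambda e^{\pm\mathrm i\pi/3}$ on $(z,\lambda)$, which leave the unit disc when $s\Lambda>1$. □

### A. Two test games

We start with a uniform bound for the matrices
$$M(\mu,\sigma)=\begin{bmatrix}\mu&0&0&1\\0&1&0&1\\0&0&0&\sigma\\-1&-1&-\sigma&\sigma\end{bmatrix}.$$

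**Lemma 1.** There are $c_0\in(0,1/2]$ and $C$ such that $\|\prod_j(I-s_jM(\mu,\sigma))\|\le C$ for all $(\mu,\sigma)\in[0,1]^2$ and every finite sequence $s_j\in[0,c_0]$. □

*Proof.* The symmetric part of $M$ is $\operatorname{diag}(\mu,1,0,\sigma)\succeq0$. Thus $\|e^{-tM}\|\le1$ for $t\ge0$, and all eigenvalues have nonnegative real part.

Let $(p,q,z,\lambda)$ be an eigenvector with eigenvalue $\mathrm i\omega$. The symmetric part forces $q=0$. The second row then gives $\lambda=0$, and the fourth gives $p=-\sigma z$. Hence $z\ne0$, and the third row gives $\omega=0$. The eigenspace is a line, and boundedness of $e^{-tM}$ excludes a Jordan block. So the only possible eigenvalue on the imaginary axis is a simple zero.

A simple real eigenvalue remains real under small real perturbations. Near any parameter value, $M$ can therefore be continuously block-diagonalized into at most one nonnegative scalar and a block whose eigenvalues have real parts bounded away from zero. For small $s$, the scalar block of $I-sM$ lies in $[0,1]$. On a sufficiently small neighborhood, one quadratic Lyapunov function makes the other block nonexpansive for all small $s$. Finitely many such neighborhoods cover $[0,1]^2$. ∎

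Fix a horizon $k\ge1$. Let $\theta_j=\prod_{l=j}^{k-1}\beta_l$, with $\theta_k=1$, and let $\pi_j=s_j\theta_j=\alpha_j\theta_{j+1}$. For an absolute constant $\vartheta\in(0,1/12]$, chosen in the next proof, define
$$\mathcal W=\{j<k:\theta_{j+1}\ge\vartheta\},\qquad T=\sum_{j\in\mathcal W}\pi_j,\qquad V=\sum_{j\in\mathcal W}\pi_j^2 .$$
The window $\mathcal W=\{j_0,\dots,k-1\}$ consists of the iterations that the regularization has not yet erased. By the Cauchy–Schwarz inequality and Assumption 3,
$$T\le\sqrt{kV},\qquad T\le k/(1+\Lambda). \tag{4}$$

The first game shows that $T$ must be large.

**Lemma 2.** Under Assumption 3, there is a noise-free game satisfying Assumption 1 on which Algorithm 1 has $\operatorname{err}(x^k)\ge c\min\{1/\|v\|_\infty,\ B/T\}$. □

*Proof.* Suppose first that $\sigma\le1$.

*Step 1: the game.* Let $\mu\in(0,1/10]$. By the intermediate value theorem, some $\rho\in(1/2,2/3)$ satisfies
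$$\rho+\bar p+\bar q=0,\qquad\text{where }\ \bar p=\frac1{\rho-\mu},\quad \bar q=\frac1{\rho-1}.$$
Note that $|\bar p|,|\bar q|\le3$. Agent $i$ chooses $x_i=(p_i,q_i)$, with
$$J_i=\tfrac\mu2(p_i-\bar p-v_i)^2+\tfrac12(q_i-\bar q)^2-p_i-q_i,\qquad g_i=p_i+q_i+\rho .$$
The KKT pair is $p_i^*=\bar p+v_i$, $q_i^*=\bar q$, $\lambda^*=1$. The local sets are chosen in Step 2.

*Step 2: free trajectories.* A *free trajectory* starts at $0$ and applies maps $\mathrm{Id}-s\mathcal A_{L,L}$ with steps $s\in[0,c_0]$, without projection or regularization. Its *age* $t$ is the sum of the steps. Each of its four blocks stays in $\operatorname{span}\{\mathbf 1,v\}$, and the two components evolve separately.

On the coefficients of $\mathbf 1$, the operator acts as $y\mapsto M(\mu,0)(y-\bar y)$, where $\bar y=(\bar p,\bar q,0,1)$. The choice of $\rho$ gives $M(\mu,0)\bar y=\rho\bar y$. These coefficients therefore equal $\psi\bar y$, with
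$$1\ge\psi=1-\textstyle\prod(1-s\rho)\ge1-e^{-t/2}\ge\tfrac13\min\{1,t\}. \tag{5}$$

On the coefficients $y=(p,q,z,\lambda)$ of $v$, the operator acts as $y\mapsto M(y-y^*)$, where $M=M(\mu,\sigma)$ and $y^*=(1,0,-1/\sigma,0)$. Since $My^*=(\mu,0,0,0)$, Lemma 1 gives $\|y-y^*\|\le C/\sigma$ and $\|M(y-y^*)\|\le C\mu$. In particular $|\sigma z|\le C$, and
$$|\mu(p-1)+\lambda|,\quad |q+\lambda|,\quad |p+q+\sigma z-\sigma\lambda|\ \le\ C\mu .$$
The last two bounds give $|p+\sigma z|\le C\mu+2|\lambda|$. The first then gives $|\lambda|\le C\mu+2\mu|\lambda|$. Hence $|\lambda|$, $|q|$ and $|p+\sigma z|$ are all at most $C\mu$.

In a step of length $s$, the coefficient $z$ changes by $s\sigma|\lambda|\le Cs\sigma\mu$, and $\lambda$ changes by at most $Cs\mu$. Therefore, for an absolute $C_1\ge2$,
$$|p|\le C_1\min\{1,\ \mu(1+\sigma^2t)\},\qquad |\lambda|\le C_1\mu\min\{1,t\}. \tag{6}$$

Now set
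$$\vartheta=\frac1{6C_1},\qquad \mu=\vartheta\min\Big\{\frac1{\|v\|_\infty},\ \frac1{\sigma^2T}\Big\}.$$
By (5) and (6), every local multiplier $\psi+\lambda v_i$ is nonnegative. Let $\Omega_i$ be the disc of radius $C(1+|v_i|)$ about $0$. For $C$ large enough, all free trajectories lie in $\mathcal U$ and $x^*$ is interior.

*Step 3: regularization as random restart.* Let $U^0=0$. Independently at each iteration $j$, set $U^{j+1}=U^j-s_j\mathcal A_{L,L}(U^j)$ with probability $\beta_j$, and restart at $U^{j+1}=0$ otherwise.

Every $U^j$ lies on a free trajectory, so $\mathbb EU^j\in\mathcal U$ by convexity. Since the operator is affine, $\mathbb EU^j$ satisfies (3) with the projection inactive. Thus $u^j=\mathbb EU^j$.

If $j_0\ge1$, the event that no restart occurs in $\mathcal W$ has probability $\theta_{j_0}<\vartheta$. Outside this event, or if $j_0=0$, only iterations in $\mathcal W$ contribute to the age of $U^k$. Iteration $j$ contributes $s_j$ with probability $\theta_j$, so these contributions have total expectation $T$. By (6), the coefficient $p$ of $u^k$ satisfies
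$$|p|\le C_1(\vartheta+\mu+\mu\sigma^2T)\le\tfrac12 .$$
Its equilibrium value is $1$, so $\langle F(x^k)-F(x^*),x^k-x^*\rangle\ge\mu N/4$. Shrinking by an absolute constant enforces Assumption 1. Then (2) gives $\operatorname{err}(x^k)\ge c\mu$, which proves the claim because $B\le2\sigma^{-2}$.

*Step 4: the case $\sigma>1$.* Here $B\le2$. Take $\Omega_i=[0,1]$, $J_i=\frac\mu2(x_i-1)^2$ and $g_i\equiv-1$, with $\mu=\frac14\min\{1,1/T\}$. The primal update is autonomous, and its free trajectories satisfy $0\le x_i\le\min\{1,\mu t\}$. Step 3, applied to $x$ alone, gives $x_i^k\le\vartheta+\mu T\le1/2$. Testing with $x'=\mathbf 1$ gives $\operatorname{err}(x^k)\ge\mu/4$. ∎

The second game shows that $V$ must be small.

**Lemma 3.** Under Assumption 3, there is a game satisfying Assumptions 1–2 on which Algorithm 1 has $\mathbb E\operatorname{err}(x^k)\ge c\min\{1,\sqrt V\}$. □

*Proof.* Let $\Omega_i=[-1,1]$ and $g_i\equiv-1$. Group the agents in pairs, giving any remaining agent zero cost. Each pair has costs $x_1(x_2+\xi_1)$ and $x_2(\xi_2-x_1)$, with independent standard Gaussian samples. A pair at $w\in[-1,1]^2$ contributes $\|w\|_1\ge\|w\|$ to the gap.

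Let $\phi(y)=1-[1-\|y\|^2]_+^2$ on $\mathbb R^2$, and let $\xi\sim\mathcal N(0,I_2)$. We claim that
$$\mathbb E\phi(y+\omega\xi)\ge(1-\tau)\phi(y)+\tfrac38\tau,\qquad \tau=\min\{8\omega^2,1\}. \tag{7}$$
We have $\phi(y)\ge2\|y\|^2-\|y\|^4$, with equality on the unit disc, where also $\|y\|^2\le\phi(y)$. For $\|y\|\le1$ and $\omega^2\le1/8$, Gaussian moments give
$$\mathbb E\phi(y+\omega\xi)\ge\phi(y)+4\omega^2-8\omega^2\|y\|^2-8\omega^4\ge(1-8\omega^2)\phi(y)+3\omega^2 .$$
By Anderson's inequality [15], the probability that $y+\omega\xi$ lies in a given centered disc is nonincreasing in $\|y\|$. Hence $\mathbb E\phi(y+\omega\xi)$ is nondecreasing in $\|y\|$, which extends (7) to $\|y\|>1$. For $\omega^2>1/8$, it gives $\mathbb E\phi(y+\omega\xi)\ge\mathbb E\phi(\xi/\sqrt8)\ge3/8$. This proves (7).

Let $r=\min\{\vartheta,\sqrt V\}$ and $Y_j=\theta_jw^j/r$, where $w^j$ is the iterate of one pair. Before projection, the next iterate is $\tilde w-\alpha_j\xi^j$, and $\|\tilde w\|\ge\beta_j\|w^j\|$ because $F$ is skew-symmetric.

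For $j\in\mathcal W$, the projection does not affect $\phi(Y_{j+1})$. Indeed, when it acts, the point has norm at least $1$ both before and after, and $\theta_{j+1}\ge r$. So (7) applies with $\omega=\pi_j/r$ and gives
$$\mathbb E\phi(Y_{j+1})\ge(1-\tau_j)\,\mathbb E\phi(Y_j)+\tfrac38\tau_j,\qquad \tau_j=\min\{8\pi_j^2/r^2,1\}.$$
Since $\sum_{j\in\mathcal W}\tau_j\ge1$, we obtain $\mathbb E\phi(Y_k)\ge\frac38(1-e^{-1})$. Finally $\phi(y)\le\sqrt2\|y\|$, so $\mathbb E\|w^k\|\ge r/6$. There are at least $N/3$ pairs. ∎

### B. Convergence analysis

For the upper bound, we read the explicit consensus step as a preconditioned primal-dual step [16], as is familiar for EXTRA [17]. We then adapt the anchoring argument of [18]. As in [12], the noise is handled by comparison with the noise-free iteration.

**Lemma 4.** Let Assumptions 1–2 hold. Run (3) with $s_j=s$ and $\beta_j=(j+1)/(j+3)$, and put $Q=R-2sK^2$. If
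$$Q\succeq0,\qquad s\|K\|\le\tfrac12,\qquad s\|Q\|\le\tfrac12,\qquad 16s^2k\le1,$$
then
$$\mathbb E\operatorname{err}(x^k)\le C\Big(\frac{1+\|K^\dagger\|^2}{sk}+s\sqrt k\Big).\qquad\square$$

*Proof. Step 1: change of metric.* Define
$$\begin{aligned}Pu&=\operatorname{col}(x,\ z-sK\lambda,\ \lambda-sKz),\\ H(u)&=\operatorname{col}(F(x)+A^\top\lambda,\ 0,\ Q\lambda-G(x)),\\ S(u)&=\operatorname{col}(0,\ K\lambda,\ -Kz)+\mathrm N_{\mathcal U}(u).\end{aligned}$$
Then $\frac12I\preceq P\preceq\frac32I$, and $S$ is maximally monotone. Using $2z^{j+1}-\beta_jz^j=\beta_j(z^j-2sK\lambda^j)$, one checks row by row that (3) is equivalent to
$$P(\beta_ju^j-u^{j+1})\in s\beta_j\hat H(u^j)+sS(u^{j+1}).$$
The noise-free iterates thus satisfy $\bar u^{j+1}=\mathsf J(\beta_j\Psi\bar u^j)$, where $\Psi=\mathrm{Id}-sP^{-1}H$ and $\mathsf J=(\mathrm{Id}+sP^{-1}S)^{-1}$. The resolvent $\mathsf J$ is nonexpansive in $\|\cdot\|_P$.

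Apart from the term $Q\lambda$, the map $H$ is monotone and $2$-Lipschitz. For $u,u'\in\mathcal U$ and $d=u-u'$, this gives
$$\|\Psi u-\Psi u'\|_P^2\le\|d\|_P^2-2s\langle Qd_\lambda,d_\lambda\rangle+s^2\big(32\|d\|_P^2+4\|Qd_\lambda\|^2\big)\le\kappa^2\|d\|_P^2,$$
where $\kappa=1+16s^2$. Note that $\kappa^k\le e$.

*Step 2: a small residual.* Let $D^2=N(2+\|K^\dagger\|^2)$. The point $u^*=\operatorname{col}(x^*,-K^\dagger G(x^*),\mathbf 1\otimes\lambda^*)$ is a zero of $H+S$, so $u^*=\mathsf J(\Psi u^*)$. Moreover $\|u^*\|\le D$ and $\|\Psi u^*\|_P\le CD$. From
$$\|\bar u^{j+1}-u^*\|_P\le\beta_j\kappa\|\bar u^j-u^*\|_P+(1-\beta_j)\|\Psi u^*\|_P$$
we get $\|\bar u^j\|_P,\|\Psi\bar u^j\|_P\le CD$ for $j\le k$.

Let $d_j=\|\bar u^j-\bar u^{j-1}\|_P$. Then $d_{j+1}\le\beta_j\kappa d_j+(\beta_j-\beta_{j-1})CD$, and so
$$(j+2)(j+3)d_{j+1}\le\kappa(j+1)(j+2)d_j+CD .$$
Hence $d_k\le CD/k$. Consequently,
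$$h=s^{-1}P(\beta_{k-1}\Psi\bar u^{k-1}-\Psi\bar u^k)\in(H+S)(\bar u^k)$$
satisfies $\|h\|\le CD/(sk)$.

*Step 3: from residual to error.* Write $\bar u^k=\operatorname{col}(x,z,\lambda)$. For $x'\in\mathcal X$, take $z'=-K^\dagger G(x')$ and $u'=\operatorname{col}(x',z',0)$. Then $\|u'\|\le D$ and $G(x')+Kz'=\mathbf 1\otimes g(x')/N\le0$. Therefore
$$\langle h,\bar u^k-u'\rangle\ge\langle F(x),x-x'\rangle+\langle\lambda,Q\lambda\rangle-\langle\lambda,G(x')+Kz'\rangle\ge\langle F(x),x-x'\rangle .$$
Summing the $\lambda$-rows of the inclusion over the agents gives $g(x)\le-\sum_ih_{\lambda,i}$, so $\|[g(x)]_+\|\le\sqrt N\|h\|$. Thus $\operatorname{err}(\bar x^k)\le CD^2/(Nsk)$.

*Step 4: the noise.* By Assumption 2,
$$\mathbb E\|u^{j+1}-\bar u^{j+1}\|_P^2\le\kappa^2\,\mathbb E\|u^j-\bar u^j\|_P^2+s^2N .$$
Hence $\mathbb E\|x^k-\bar x^k\|\le Cs\sqrt{kN}$, and (1) completes the proof. ∎

Let $\mathcal E_k$ be the best worst-case error of Algorithm 1:
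$$\mathcal E_k=\inf_{\text{admissible sequences}}\ \ \sup_{\text{games satisfying Assumptions 1–2}}\ \mathbb E\operatorname{err}(x^k).$$
The preceding lemmas determine it.

**Theorem 1.** For every connected weighted graph and every $k\ge1$, let $e_k=\sqrt B\,k^{-1/4}+\Lambda B/k$. Then
$$c\min\{1/\|v\|_\infty,\ e_k\}\le\mathcal E_k\le C\min\{1,\ e_k\}.$$
In particular, for $0<\delta<c/\|v\|_\infty$, the least $k$ with $\mathcal E_k\le\delta$ is
$$\Theta\big(B^2\delta^{-4}+\Lambda B\delta^{-1}\big).\qquad\square$$

*Proof.* By Lemmas 2 and 3, admissible sequences have worst-case error at least
$$c\min\big\{1/\|v\|_\infty,\ \max\{B/T,\sqrt V\}\big\}.$$
By (4), the product of $B/T$ and $\sqrt V$ is at least $B/\sqrt k$, and $B/T\ge\Lambda B/k$. The maximum is therefore at least $e_k/2$.

For the upper bound, (1) lets us assume $e_k\le1$, so that $B\le\sqrt k$. Take $K=R=L$ and
$$s=\min\{c_0/(1+\Lambda),\ \sqrt B\,k^{-3/4}/4\}.$$
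Then $0\preceq Q\preceq L$, the hypotheses of Lemma 4 hold, and its sequences are admissible. The error is at most $C(e_k+B/k)\le2Ce_k$. ∎

*Remark 2.* A ring with $N\ge3$ and unit weights has $\sigma=4\sin^2(\pi/N)$ and $3\le\Lambda\le4$, and we may take $v_i=\sqrt2\cos(2\pi i/N)$. This gives the first row of Table I. On any graph, $B\ge1$ and $\Lambda B\ge2\chi$. The best rescaling of the weights therefore gives $\Theta(\delta^{-4}+\chi/\delta)$, attained at $\sigma=1$. This is the second row, and on a ring it is attained with weights of order $N^2$. □

### C. Discussion on the individual gains

The algorithm of [1] also allows a positive diagonal gain matrix $\Gamma$ and individual regularization offsets:
$$u^{k+1}=\operatorname{proj}_{\mathcal U}\{u^k-\alpha_k\Gamma(\hat{\mathcal A}_{L,L}(u^k)+E_ku^k)\}. \tag{8}$$
There, $\alpha_k=(k+\eta)^{-a}$ and $E_k=\operatorname{diag}((k+\zeta_l)^{-b})$, with positive offsets, $0<b<a$ and $a+b<1$. For these sequences, the gains cannot remove the dependence on the graph.

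**Theorem 2.** For every connected weighted graph, there is a noise-free, strongly monotone game satisfying Assumption 1 on which (8) has
$$\liminf_{k\to\infty}k^b\operatorname{err}(x^k)\ge\frac1{9\sigma^2}$$
for all gains, all such sequences and all initial points in $\mathcal U$. □

*Proof.* Take $\Omega_i=[-1-|v_i|,1+|v_i|]$, $J_i=\frac12x_i^2-x_i$ and $g_i=x_i+v_i$. The unique KKT pair is $x^*=0$, $\lambda^*=1$. The implied constants below may depend on all the parameters.

Let $H_k=\mathcal A_{L,L}+E_k$ and $\Psi_k=\mathrm{Id}-\alpha_k\Gamma H_k$. Since $a>b$, for large $k$ the map $\Psi_k$ has Lipschitz constant $\kappa_k\le1-c'k^{-a-b}$ in $\|\cdot\|_{\Gamma^{-1}}$, for some $c'>0$. As $\mathcal U$ is a box, the projection is nonexpansive in this norm. For a zero $u^*$ of $\mathcal A_{L,L}+\mathrm N_{\mathcal U}$,
$$\|u^{k+1}-u^*\|_{\Gamma^{-1}}\le\kappa_k\|u^k-u^*\|_{\Gamma^{-1}}+O(k^{-a-b}),$$
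so the iterates are bounded.

Let $r_k$ be the least value of $\|h\|_\Gamma$ over $h\in(H_k+\mathrm N_{\mathcal U})(u^k)$. Every such $h$ satisfies $u^k=\operatorname{proj}_{\mathcal U}(\Psi_ku^k+\alpha_k\Gamma h)$, so $\|u^{k+1}-u^k\|_{\Gamma^{-1}}\le\alpha_kr_k$. Moreover,
$$(\alpha_k\Gamma)^{-1}(\Psi_ku^k-\Psi_ku^{k+1})\in(H_k+\mathrm N_{\mathcal U})(u^{k+1}).$$
Thus $r_{k+1}\le\kappa_kr_k+O(k^{-1-b})$. Since $a+b<1$, induction gives $r_k=O(k^{a-1})=o(k^{-b})$.

Every cluster point is therefore a zero of $\mathcal A_{L,L}+\mathrm N_{\mathcal U}$, so $x^k\to0$ and $\lambda^k\to\mathbf 1$. The iterates are eventually interior, and $H_k(u^k)=o(k^{-b})$. Taking the inner product of $v$ with the $\lambda$-, $z$- and $x$-rows, in that order, gives
$$\langle v,z^k\rangle\to-N/\sigma,\qquad k^b\langle v,\lambda^k\rangle\to N/\sigma^2,\qquad k^b\langle v,x^k\rangle\to-N/\sigma^2 .$$
For $x'=v$, the right-hand side of (2) is at least $-\langle v,x^k\rangle$. Shrinking by $1/3$ enforces Assumption 1 and divides this quantity by $9$. ∎

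As $\delta\to0$, the error therefore stays below $\delta$ only after at least $(1-o(1))(9\sigma^2\delta)^{-1/b}$ iterations. Since $b<1/2$, the exponent of $1/\sigma$ exceeds $4$. For the value $b=0.2$ used in the experiments of [1], the bound is of order $N^{20}\delta^{-5}$ on a ring with unit weights.

## IV. Separating the network from the noise

The factor $B$ in Lemma 4 comes from the size of the auxiliary variable at equilibrium. We remove it by using the square root of the Laplacian, a standard device in decentralized optimization [13]. The agents never need to compute this square root.

> **Algorithm 2.** Let $\beta_j=(j+1)/(j+3)$, $\alpha_j=s\beta_j$ and $\epsilon_j=(1-\beta_j)/\alpha_j$. Run Algorithm 1 with two changes:
> 1. in the update of $z_i$, replace $(L\lambda^j)_i$ with $\lambda_i^j/\sigma$;
> 2. in the update of $\lambda_i$, replace $(L\lambda^j)_i$ with $(2s/\sigma)(L\lambda^j)_i$.

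Each iteration still uses one sample and one round of communication. As in Theorem 1, the tuning uses the horizon and the extreme positive eigenvalues of $L$.

**Theorem 3.** Let Assumptions 1–2 hold and let $s=\min\{1/(2\sqrt\chi),\ k^{-3/4}/4\}$. Then Algorithm 2 satisfies
$$\mathbb E\operatorname{err}(x^k)\le C\big(k^{-1/4}+\sqrt\chi/k\big).$$
It thus reaches an error $\delta\le1$ in $O(\delta^{-4}+\sqrt\chi/\delta)$ iterations. □

*Proof.* Let $K=(L/\sigma)^{1/2}$ and $\tilde z=\sigma Kz$, so that $Lz=K\tilde z$. In the variables $(x,\tilde z,\lambda)$, Algorithm 2 is (3) with $R=2sK^2$. Then $Q=0$, $\|K\|=\sqrt\chi$ and $\|K^\dagger\|=1$, and Lemma 4 applies. ∎

*Remark 3.* On a ring with equal weights, $\sqrt\chi=\Theta(N)$. The usual diameter argument shows that $\Omega(N)$ rounds are necessary for any algorithm in which agents know only their own data and exchange messages with their neighbors.

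For simplicity, let $8$ divide $N$. Take $\Omega_i=[-1,1]$, $g_i=x_i$ and $J_i=\frac12x_i^2-(1+t_i)x_i$. Set $t_i=0$ on one half of the ring. On the other half, set $t_i\equiv1$ in one game and $t_i\equiv-1$ in a second. On the first half, the equilibrium decisions are $-1/2$ and $1/2$, respectively.

After $N/8$ rounds, $N/4$ of these agents still have the same output distribution in both games. After shrinking by $1/3$, inequality (2) gives an expected error of at least $1/144$ in one of them. □

## V. Conclusion

For normalized monotone games with affine coupling, we have determined the complexity of the equal-gain algorithm of [1] over all admissible parameter sequences. With unit weights, a ring costs a factor $N^8$. Rescaling the weights reduces the network cost to an additive $N^2/\delta$, and a modified consensus step reduces it to $N/\delta$.

These are worst-case statements about the class of games, and the test games are not instances of the ride-hailing model of [1]. We have not determined the complexity when unequal gains and sequences other than power laws are optimized together.
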